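# Transportability with Instruments and Proxies Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline policy learning from heterogeneous, confounded datasets begins by asking whether the target causal effect is determined by the source distributions. When the only assumptions are a selection diagram, sound and complete algorithms answer this question. Instruments and proxies add two further kinds of assumptions, completeness conditions and the existence of bridge functions, and several recent procedures combine these with graphical identification. We prove that no procedure accepting arbitrary finite lists of such assumptions can be both sound and complete. Identification is undecidable with one dataset, one hidden variable, and a binary action and reward, whether state spaces are finite or arbitrary. For strictly positive categorical models, completeness conditions alone make the problem $\Pi^0_1$-complete, so no effective calculus derives all identifiable effects. Knowing the data distribution does not remove the obstacle: for one fixed law of four binary variables, it is undecidable whether the treatment effect is point identified or ranges over the whole interior of the assumption-free bounds. In contrast, a single algorithm learns an optimal policy at the pointwise rate $\widetilde{\mathcal O}(N^{-1/2})$ in every identifiable categorical problem. No algorithm can supply valid confidence intervals that shrink in all of these problems.

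## 1 Introduction

A policy learned offline is often deployed outside the environments that produced its training data, and the logged actions may have depended on variables that were never recorded. Before estimation, one must therefore ask whether the data determine the value of a policy at all. For assumptions expressed by a causal diagram, the ID algorithm and its multi-domain successors either return a formula or correctly report that the effect is not identifiable (Shpitser and Pearl, 2006; Huang and Valtorta, 2006; Lee et al., 2020). An algorithm with this property is called *sound and complete*.

Instruments and proxies recover many effects on which these algorithms fail. Liao et al. (2026) combine them with transportability to identify target rewards in two confounded contextual bandit models, and obtain $\widetilde{\mathcal O}(N^{-1/2})$ suboptimality by pessimism over confidence sets. In their §3.3 they ask how far the approach extends to general causal structures, and propose a procedure that applies instrumental and proxy identification within each source before transporting. The natural goal is a sound and complete algorithm whose input is a diagram together with the assumptions on instruments and proxies. We show that there is none.

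**Key Challenges.** The known undecidability proofs for conditional independence combine several independence structures with functional dependencies. Neither is available here. We have a single diagram, and our counterexamples have strictly positive probabilities. Moreover, on fixed alphabets a satisfiable completeness condition holds for almost all parameters, so it imposes no equation at all.

We use two other mechanisms. First, averaging over a shared parent multiplies conditional distributions, and bridge assumptions turn this multiplication into the word problem for semigroups. Second, normalization of probabilities lowers the rank of a collider from a product $cv$ to $(c-1)v+1$. This defect lets completeness conditions express arithmetic.

**Our Contributions.**

- *Undecidability of proximal identification.* Identification from a diagram, the standard proxy completeness condition, and bridge assumptions on observed variables is undecidable, on finite and on arbitrary state spaces (Theorem 5.1).
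- *Undecidability from completeness alone.* Completeness conditions on at most three variables each can define any recursively enumerable set of alphabet sizes (Theorem 3.5). Hence categorical transportability is $\Pi^0_1$-complete, with proxies or with instruments (Theorem 5.2).
- *Uncomputability of bounds and confidence sets.* Sharp bounds cannot be computed even for a fixed law of four binary variables (Theorem 5.4). Every valid algorithm for confidence intervals is uninformative on some point-identified problem (Corollary 5.5).
- *Learning without an identification step.* One algorithm attains the pointwise rate $\widetilde{\mathcal O}(N^{-1/2})$ for every identifiable categorical structure (Theorem 5.6).

### 1.1 Related Works

**Instruments and proxies.** Completeness is the standard identifying condition for nonparametric instrumental variables (Newey and Powell, 2003). Proxy identification is due to Kuroki and Pearl (2014) and Miao et al. (2018). Lee and Bareinboim (2021) combine matrix equations with graphical criteria. The proximal ID algorithm of Shpitser et al. (2023) combines outcome bridges with the ID algorithm, and Schott (2026) adds treatment bridges and extended bridges. These works and Liao et al. (2026) give sufficient conditions for identification. To our knowledge, the decidability of the underlying problem was unknown.

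**Limits of identification.** Tikka et al. (2019) prove NP-hardness under context-specific independence. Chen and Darwiche (2024) formalize identification under additional constraints. Kivva et al. (2026) show that do-calculus is incomplete when the inputs are arbitrary marginal distributions. Their result concerns one calculus, whereas ours excludes every algorithm for the problem we study.

**Undecidability in probability.** Conditional independence implication is undecidable (Li, 2023; Kühne and Yashfe, 2022), even when the premises are two Bayesian network structures (Li, 2024). Li (2021) represents integers by alphabet sizes in the first-order theory of independence, and we use the same representation. Our use of four indexed variables to obtain an associative product follows the idea of von Neumann frames, as applied to word problems by Lipshitz (1974) and Herrmann (1995). The bridge relation is a signed version of the comparison of experiments of Blackwell (1953). Our learner uses the enumeration principle of Cover (1973).

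### 1.2 Preliminaries

**The word problem.** A *presentation* consists of a finite alphabet $\Sigma$, finitely many relations $\alpha\beta=\gamma$ between letters, and two distinguished letters $\xi,\eta$. We require a letter $e$ such that $e\alpha=\alpha$ and $\alpha e=\alpha$ are relations for all $\alpha\in\Sigma$. The presentation is *valid* if $\xi$ can be rewritten into $\eta$ by applying relations in either direction. It is *refutable* if the letters can be interpreted in a finite monoid, with $e$ the identity, so that the relations hold and $\xi\ne\eta$.

**Fact 1.1** (cf. Gurevich, 1966; Gurevich and Lewis, 1984). *No decidable set of presentations contains every valid one and no refutable one.*

Appendix D recalls a short proof.

**Fact 1.2** (Davis–Putnam–Robinson–Matiyasevich; see Matiyasevich, 1993). *From a program enumerating a set $\mathcal E\subseteq\mathbb N^k$, one can compute an integer polynomial $F$ with $\mathcal E=\{x:\exists y\in\mathbb N^m,\ F(x,y)=0\}$.*

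**Semialgebraic sets.** Call a set or map *definable* if it is described by a first-order formula over the ordered field $\mathbb R$ with rational coefficients.

**Fact 1.3** (Tarski, 1951; van den Dries, 1998, Chapters 6–7). *The truth of such sentences is decidable, and a point with algebraic coordinates can be computed in any nonempty definable set. A definable relation contains the graph of a definable map with the same domain. The domain of a definable map is a finite union of definable embedded $C^1$ submanifolds, on each of which the map is $C^1$.*

**Notations.** We write $|S|$ for the number of values of a finite variable or tuple $S$, and abbreviate "recursively enumerable" to r.e. A problem is $\Pi^0_1$-complete if its complement is r.e. and non-halting reduces to it.

### 1.3 Roadmap

Section 2 defines the problem, §3 gives the constructions, and §4 describes the learner. The main theorems are stated in §5. The appendices contain the proofs.

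## 2 Confounded Contextual Bandits

### 2.1 Problem Setting

Let $\mathcal G$ be a finite directed acyclic graph whose variables are marked as observed or hidden. The observed variables include an action $A\in\{-1,1\}$, a reward $Y\in\{0,1\}$, and a possibly empty context $X$ of nondescendants of $A$. There is a target domain $*$, and there are sources $i=1,\dots,n$ with discrepancy sets $\Delta^{(i)}$.

A *model* gives each variable a standard Borel state space and, in each domain, a Markov kernel given its parents. A variable outside $\Delta^{(i)}$ has the same kernel in source $i$ as in the target. Both actions have positive probability at every value of the parents of $A$. A model is *categorical* if every state space is finite with at least two elements and every entry of every conditional probability table is positive.

Following Liao et al. (2026), we call
$$g^*(a,x)=\mathbb E^*[Y\mid X=x,\operatorname{do}(A=a)]$$
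the target conditional average treatment effect (CATE). A policy $\pi$ has value $v^\pi=\mathbb E^*\sum_a\pi(a\mid X)g^*(a,X)$, and $\mathrm{SubOpt}(\pi)=\sup_{\pi'}v^{\pi'}-v^\pi$. In all our negative results $X$ is empty, and we write $\tau=g^*(1)-g^*(-1)$. A bandit is a Markov decision process of horizon one, so these results also apply to the sequential problem.

### 2.2 Instrumental and Proxy Assumptions

Let $S,T,D$ be nonempty tuples of variables, possibly overlapping. We consider three kinds of assumptions, each attached to a stated domain.

- **Completeness,** written $\mathsf C(S\mid D)$. For square-integrable $\sigma$, if $\mathbb E[\sigma(S)\mid D]=0$ a.s., then $\sigma(S)=0$ a.s.
- **Existence of a bridge,** written $T\preceq_D S$. There is a signed kernel $b$ of uniformly bounded total variation such that, for every measurable set $E$,
$$\mathbb P(T\in E\mid D)=\mathbb E[b(E\mid S)\mid D]\quad\text{a.s.}$$
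- **Additive reward.** The mean of $Y$ given its parents is a function of the observed parents plus a function of the hidden parents.

The first two have the form of Assumptions 2.5 and 2.4 of Shpitser et al. (2023). The third is the conditional-mean version of the structural reward assumption of Liao et al. (2026).

For disjoint $S,D$ in a categorical model, $\mathsf C(S\mid D)$ says that the joint probability matrix of $S$ and $D$ has rank $|S|$. For finite $S,T$, the bridge condition says that the functions $\mathbb P(T=t\mid D)$ lie in the linear span of the functions $\mathbb P(S=s\mid D)$. In that case the bound on $b$ is automatic.

**Definition 2.1.** A *specification* consists of $\mathcal G$, the discrepancy sets, a set of variables declared binary that includes $A$ and $Y$, and a finite list of assumptions of these kinds. It is *transportable* over a class $\mathfrak M$ of models if any two models in $\mathfrak M$ that satisfy it, and have the same observed state spaces and observed source laws, have the same $g^*$.

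With one source and $\Delta^{(1)}=\emptyset$, this is ordinary identifiability. We call such a specification *single-domain*.

## 3 Causal Identification of CATE

### 3.1 Identification in the Proximal Diagram

The *proximal diagram* has a hidden variable $U$, proxies $Z$ and $W$, and edges
$$Z\to U,\quad Z\to A,\quad U\to A,\quad U\to W,\quad U\to Y,\quad A\to Y.$$
Here $Z$ may be a tuple of root variables. The following lemma is known, and we include its proof.

**Lemma 3.1** (Miao et al., 2018). *Assume $\mathsf C(U,A\mid Z,A)$. If a bounded function $h$ satisfies*
$$\mathbb E[Y-h(W,A)\mid Z,A]=0,\tag{1}$$
*then, for both actions $a$,*
$$p(Y=1\mid U,a)=\mathbb E[h(W,a)\mid U]\quad\text{a.s.},\tag{2}$$
*and consequently $g^*(a)=\mathbb E[h(W,a)]$.*

When (1) has no solution, even the better action can be undetermined. Let $Z$ have a law $\mu$ under which its components are independent. Let $\kappa_1,\kappa_2,\kappa_3$ be bounded, mean-zero functions of $Z$ that are linearly independent in $L^2(\mu)$. Take $U=(B,B')\in\{\pm1\}^2$ and $W\in\{\pm1\}$. For $t\in(-1,1)$, define a model $M_t$ by
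$$
\begin{aligned}
p(b,b',a\mid z)&=\frac{1+tab}{8}\Big[1+\varepsilon\big\{\kappa_1(z)(b-ta)+\kappa_2(z)b'+\kappa_3(z)(b-ta)b'\big\}\Big],\\
\mathbb E[W\mid U]&=B'/2,\qquad p(Y=1\mid U,A)=\tfrac12-\tfrac14(B-tA).
\end{aligned}\tag{3}
$$
Here $\varepsilon>0$ is small enough that the bracket is at least $1/2$ for all $t$.

**Lemma 3.2** (Indistinguishable models). *The model $M_t$ satisfies $\mathsf C(U,A\mid Z,A)$ and $\mathsf C(W,A\mid Z,A)$, and has $\tau=t/2$. The law of $(Z,A,W,Y)$ is the same in $M_t$ and $M_{-t}$. Moreover,*
$$\mathbb E[Y\mid Z,A]=\tfrac12-\tfrac{\varepsilon}{4}(1-t^2)\kappa_1(Z),\qquad \mathbb E[W\mid Z,A]=\tfrac{\varepsilon}{2}\kappa_2(Z).\tag{4}$$

Lemmas 3.1 and 3.2 are proved in §A.1 and §A.2.

### 3.2 Identification with Systems of Bridge Functions

Given a presentation $\mathcal P$, define a single-domain specification $\mathcal S(\mathcal P)$ as follows. Start from the proximal diagram with four roots $Z=(Z_1,Z_2,Z_3,Z_4)$. For each letter $\alpha$ and each ordered pair $i\ne j$, add an observed variable $V_\alpha^{ij}$ with parents $Z_i,Z_j$ and no children.

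Assume $\mathsf C(U,A\mid Z,A)$. For each relation $\alpha\beta=\gamma$ and all distinct $i,j,k$, assume
$$V_\gamma^{ik}\preceq_{(Z_i,Z_k)}(V_\alpha^{ij},V_\beta^{jk}),\qquad (V_\alpha^{ij},V_\beta^{jk})\preceq_{(Z_i,Z_k)}V_\gamma^{ik}.\tag{5}$$
Finally, assume
$$Y\preceq_{(Z,A)}(V_\xi^{12},A),\qquad V_\eta^{12}\preceq_{(Z,A)}(W,A).\tag{6}$$

The assumptions in (6) are the two ends of a bridge from $Y$ to $W$. The question is whether (5) supplies the middle.

**Lemma 3.3.**

1. *If $\mathcal P$ is valid, then (1) has a bounded solution in every model of $\mathcal S(\mathcal P)$.*
2. *If $\mathcal P$ is refutable, there are $\mu,\kappa_1,\kappa_2,\kappa_3$ and tables for binary variables $V_\alpha^{ij}$ that extend every $M_t$ to a categorical model of $\mathcal S(\mathcal P)$.*
3. *For every $\mathcal P$, the specification has categorical models in which $U$ is uniform on $\{\pm1\}$, $W\in\{\pm1\}$ has $\mathbb E[W\mid U]=U/2$, and $p(a\mid u)$ and $p(y\mid u,a)$ are arbitrary positive tables.*

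The proof is in §A.3. Part 3 shows that the assumptions are always consistent and always permit confounding.

### 3.3 Identification with Completeness Conditions

We now drop bridge assumptions altogether. The starting point is an exact rank computation.

**Lemma 3.4** (Rank of a collider). *Consider the diagram $S\to C\leftarrow V$ on fixed finite alphabets. Some choice of probability tables gives the joint matrix of $S$ and $(C,V)$ rank $|S|$ if and only if*
$$|S|\le(|C|-1)|V|+1.$$

For example, a binary measurement and an independent three-valued covariate have six joint values, but they can be complete for at most four states. This defect suffices to express every r.e. constraint.

**Theorem 3.5** (Universality of completeness conditions). *Let $\mathcal G_0$ be a diagram with a binary variable $A$ and further variables $R_1,\dots,R_k$. From a program enumerating a set $\mathcal E\subseteq\{2,3,\dots\}^k$, one can compute an extension of $\mathcal G_0$ and a finite list of completeness conditions with the following properties.*

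1. *No new variable is a parent of an old one, and each has at most two parents. Each condition involves at most three variables. The only old variables that occur in the conditions, or as parents of new variables, are $A,R_1,\dots,R_k$.*
2. *A categorical model of $\mathcal G_0$ extends to a categorical model satisfying the conditions if and only if $(|R_1|,\dots,|R_k|)\in\mathcal E$.*

Both results are proved in Appendix B. By part 1, two models with the same law of $(A,R_1,\dots,R_k)$ can be extended by the same new tables.

## 4 Learning Algorithm

We next describe a learner for categorical models that never derives an identification formula. It receives a specification, the observed alphabets, and $N$ independent observations from each source.

Stack the observed source laws into a vector $P\in\mathbb R^d$, and let $\widehat P$ be its empirical version. For each vector $\mathbf n$ of hidden alphabet sizes, let $\Gamma_{\mathbf n}$ be the set of pairs $(P,g^*)$ attained by categorical models of the specification with those sizes. This set is definable, and a formula for it can be computed.

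A *candidate* is a triple consisting of $\mathbf n$, a formula with rational coefficients, and a positive integer $L$. It is *admissible* if the formula defines a compact subset of $\Gamma_{\mathbf n}$ in which any two points satisfy
$$\|g-g'\|_\infty\le L\|P-P'\|_\infty.\tag{7}$$
Admissibility is decidable by Fact 1.3. Fix an effective enumeration of all candidates. For $N\ge2$, let $r_N$ be a computable rational number between $\sqrt{\log N/N}$ and $2\sqrt{\log N/N}$.

**Algorithm 1** (Policy learning for general categorical specifications).

1. Among the first $N$ candidates, find the first admissible one whose set contains a point $(P,g)$ with $\|P-\widehat P\|_\infty\le r_N$. If there is none, return an arbitrary policy.
2. Compute such a point, and call its second component $\widehat g$.
3. Return $\widehat\pi(x)\in\arg\max_a\widehat g(a,x)$.

The algorithm always terminates. We make no claim of efficiency.

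## 5 Theoretical Results

All results in this section are proved in Appendix C.

### 5.1 Analysis of Transportability

Call a specification *ambiguous* if it has two categorical models with the same observed source laws, one with $\tau=1/4$ and one with $\tau=-1/4$. The expected suboptimalities of any learner in these two models sum to $1/4$. One of them is therefore at least $1/8$, at every sample size.

**Theorem 5.1** (Undecidability of proximal identification). *Let $\mathfrak M$ be any class of models that contains all categorical models. Transportability over $\mathfrak M$ is undecidable. This holds already for single-domain specifications with one hidden variable, the single completeness condition $\mathsf C(U,A\mid Z,A)$, and bridge assumptions involving only observed variables.*

*More precisely, no decidable set contains all such specifications whose CATE is identified by (1) in every model, and contains no ambiguous one.*

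The choices of $\mathfrak M$ include the class of all models and the class of categorical models. The proof also applies when all state spaces are fixed in advance, with $Z_1,\dots,Z_4\in[0,1]$, $U$ four-valued, and all other variables binary. In that version every bridge is a finite matrix, so integrability conventions play no role.

For categorical models, bridge assumptions are unnecessary.

**Theorem 5.2** (Undecidability from completeness alone). *Transportability over categorical models is $\Pi^0_1$-complete. It is $\Pi^0_1$-hard in each of the following settings, with no bridge assumptions and with completeness conditions on at most three variables each.*

1. ***Proxies.*** *There is one domain and one hidden variable $U$. The only assumption mentioning $U$ is $\mathsf C(U,A\mid Z,A)$.*
2. ***Instruments.*** *There are two sources with $\Delta^{(1)}=\{A,W\}$ and $\Delta^{(2)}=\{A,Y\}$, an additive reward, and one binary hidden variable. All completeness conditions involve only observed variables.*

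*Every specification in these reductions has a categorical model and is either transportable or ambiguous. In the ambiguous instances of setting 1, identification fails on a nonempty open set of tables.*

Thus the problem remains undecidable if identification is required only for almost all parameters. The discrepancy sets in setting 2 are those of the bandit experiments of Liao et al. (2026).

**Corollary 5.3** (No complete calculus). *No sound proof system with an r.e. set of theorems proves transportability for all specifications that are transportable over categorical models. If ZFC is consistent, one can construct such a specification whose transportability is not provable in ZFC.*

### 5.2 Analysis for a Known Observational Distribution

The preceding results concern algorithms that, like ID, act on assumptions without seeing the data. If assumptions may refer freely to hidden variables, exact knowledge of the data does not help.

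Let $P_0$ be the law of four binary variables $(Z_0,W,A,Y)$ defined as follows. All four are uniform, $Z_0,W\in\{\pm1\}$ satisfy $\mathbb E[Z_0W]=1/4$, and the three blocks $(Z_0,W)$, $A$ and $Y$ are independent. The assumption-free bounds of Manski (1990) give $|\tau|\le1/2$. The *identified set* of a single-domain specification is the set of values of $\tau$ over its models with observed law $P_0$.

**Theorem 5.4** (Uncomputability of sharp bounds). *Consider single-domain specifications whose only observed variables are the binary variables $Z_0,W,A,Y$. No decidable set separates those with identified set $\{0\}$ from those whose identified set contains $(-1/2,1/2)$. This holds*

1. *over any class containing the categorical models, with bridge and completeness assumptions;*
2. *over categorical models, with completeness assumptions alone.*

Pessimistic policy learning requires confidence sets. The next result shows that informative ones cannot be constructed in general.

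**Corollary 5.5** (No general confidence intervals). *Suppose a deterministic, always terminating algorithm maps a specification and a sample to an interval with rational endpoints. Suppose the interval covers $\tau$ with probability at least $0.9$, in every categorical model of the specification and at every sample size. Then there is a specification with identified set $\{0\}$ over categorical models for which, at every sample size, the interval has length at least $1/2$ with $P_0$-probability at least $0.8$.*

### 5.3 Analysis of the Learning Algorithm

**Theorem 5.6** (Suboptimality in every identifiable categorical problem). *Let $M$ be a categorical model of a specification. Suppose all categorical models of that specification with the same observed source laws as $M$ have the same $g^*$. Then there are constants $C$ and $N_0$, depending on the specification and on $M$, such that for $N\ge N_0$, with probability at least $1-2d/N^2$, Algorithm 1 satisfies*
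$$\mathrm{SubOpt}(\widehat\pi)\le2\|\widehat g-g^*\|_\infty\le C\sqrt{\frac{\log N}{N}}.$$

For categorical models, the rate that Liao et al. (2026) obtain for two bandit structures therefore extends to every identifiable structure. The guarantee is pointwise, and the algorithm does not report $C$ or $N_0$.

## 6 Conclusion

Adding instruments and proxies to a causal diagram turns identification from a decidable problem into an undecidable one. Every identifiable categorical problem can still be learned at nearly the parametric rate, but no algorithm can recognize all such problems or certify accuracy on all of them.

These are worst-case results for arbitrary finite lists of assumptions. Complete algorithms may exist for restricted diagrams or restricted placements of the assumptions. We also leave open whether completeness conditions alone, without bridge assumptions, give an undecidable problem when infinite state spaces are allowed.

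## Appendix A. Proofs for CATE Identification

### A.1 Proof of Lemma 3.1

Put $\sigma(u,a)=p(Y=1\mid u,a)-\int h(w,a)\,p(dw\mid u)$. The diagram gives $\mathbb E[Y-h(W,A)\mid Z,U,A]=\sigma(U,A)$. By (1), $\mathbb E[\sigma(U,A)\mid Z,A]=0$, so completeness gives $\sigma(U,A)=0$ a.s. Since $\mathbb P(A=a\mid U)>0$ a.s., we get $\sigma(U,a)=0$ a.s. for each $a$, which is (2). Averaging over $U$ gives the formula for $g^*$. ∎

### A.2 Proof of Lemma 3.2

Let $q_t(b,b',a)=(1+tab)/8$ and $D=B-tA$. Under $q_t$, each of $A,B,B'$ is uniform, $B'$ is independent of $(A,B)$, and
$$\mathbb E[D\mid A]=0,\qquad \mathbb E[D^2\mid A]=1-t^2.$$
Hence the first line of (3) sums to $1/2$ over $(b,b')$. It is therefore a probability distribution, under which $A$ is uniform and independent of $Z$. Since $|D|<2$, the reward table is positive.

The $\kappa_i$ have mean zero, so the marginal law of $(B,B',A)$ in $M_t$ is $q_t$. Therefore $g^*(a)=\frac12+\frac{ta}{4}$ and $\tau=t/2$.

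By (3), the conditional means of $D$, $B'$ and $DB'$ given $(Z,A)$ are
$$\varepsilon(1-t^2)\kappa_1,\qquad\varepsilon\kappa_2,\qquad\varepsilon(1-t^2)\kappa_3.$$
Given $(Z,U,A)$, the signs $2Y-1$ and $W$ are independent, with means $-D/2$ and $B'/2$. This gives (4), together with
$$\mathbb E[(2Y-1)W\mid Z,A]=-\tfrac{\varepsilon}{4}(1-t^2)\kappa_3.$$
These three moments determine the conditional law of $(W,Y)$, and each is even in $t$. Since $W$ is binary and $\kappa_2$ is nonconstant, $\mathsf C(W,A\mid Z,A)$ holds.

Finally, suppose $\mathbb E[\sigma(U,A)\mid Z,A]=0$, and fix $a$. The functions $1,\kappa_1,\kappa_2,\kappa_3$ are linearly independent. By (3), the vector $\sigma(\cdot,a)q_t(\cdot,a)$ is then orthogonal to $1$, $b-ta$, $b'$ and $(b-ta)b'$. These form a basis of the functions on $\{\pm1\}^2$, so $\sigma(\cdot,a)=0$. ∎

### A.3 Proof of Lemma 3.3

**Part 1.** Fix a model of $\mathcal S(\mathcal P)$. Let $Z_i$ have state space $\mathcal Z_i$ and law $\mu_i$.

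*Step 1: a product of channels.* An $(i,j)$-*channel* is a Markov kernel from $\mathcal Z_i\times\mathcal Z_j$ to a standard Borel space, where $i=j$ is allowed. The product of an $(i,j)$-channel $K$ and a $(j,k)$-channel $L$ is the $(i,k)$-channel
$$(K*L)(\cdot\mid x,z)=\int K(\cdot\mid x,y)\otimes L(\cdot\mid y,z)\,\mu_j(dy).$$
This product is associative by Fubini's theorem.

For $(i,j)$-channels, write $K\preceq K'$ if some signed kernel $b$ of uniformly bounded variation satisfies
$$K(\cdot\mid x,y)=\int b(\cdot\mid s)\,K'(ds\mid x,y)\quad\text{for }\mu_i\otimes\mu_j\text{-almost all }(x,y).$$
Composing signed kernels shows that $\preceq$ is transitive. Applying $b$ to one output coordinate and the identity to the other shows, again by Fubini, that $K\preceq K'$ implies $K*L\preceq K'*L$ and $L'*K\preceq L'*K'$. Write $K\approx K'$ when each of the two channels precedes the other. Then $\approx$ is an equivalence relation respected by products.

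Let $K_\alpha^{ij}$ be the kernel of $V_\alpha^{ij}$. The roots are independent, so for distinct $i,j,k$ the conditional law of $(V_\alpha^{ij},V_\beta^{jk})$ given $(Z_i,Z_k)$ is $K_\alpha^{ij}*K_\beta^{jk}$. The output $\sigma$-algebras are countably generated, so the null sets in (5) can be chosen independently of the event. Thus (5) gives
$$K_\alpha^{ij}*K_\beta^{jk}\approx K_\gamma^{ik}\quad\text{for every relation }\alpha\beta=\gamma\text{ and all distinct }i,j,k.\tag{8}$$

*Step 2: the channel of a word.* A *coloring* of a nonempty word $\omega=\alpha_1\cdots\alpha_n$ is a sequence $c_0,\dots,c_n\in\{1,2,3,4\}$ with $c_0=1$, $c_n=2$ and consecutive entries distinct. Every such word has a coloring. Put
$$K(\omega,c)=K_{\alpha_1}^{c_0c_1}*\cdots*K_{\alpha_n}^{c_{n-1}c_n}.$$
We claim that its $\approx$-class does not depend on $c$.

Let $j\ne l$ both lie outside $\{i,k\}$, where $i=k$ is allowed. Applying (8) to $\alpha e=\alpha$ and then to $e\beta=\beta$ gives
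$$K_\alpha^{ij}*K_\beta^{jk}\approx K_\alpha^{il}*K_e^{lj}*K_\beta^{jk}\approx K_\alpha^{il}*K_\beta^{lk}.$$
So two colorings that differ at one position give equivalent channels.

Any coloring $c$ can be turned into any other coloring $c'$ by such changes. Let $m$ be the first position at which they differ. If $c_{m+1}=c'_m$, then $m+1<n$, because $c_n=c'_n\ne c'_{n-1}$. In that case, first change $c_{m+1}$ to a color outside $\{c_m,c_{m+1},c_{m+2}\}$. Now $c'_m$ differs from both neighbors of position $m$, and we may set $c_m=c'_m$. Repeating this proves the claim.

*Step 3: relations.* Suppose $\omega'$ arises from $\omega$ by replacing a letter $\gamma$ with $\alpha\beta$, where $\alpha\beta=\gamma$ is a relation. Color $\omega$, and let $i,k$ be the colors on the two sides of that letter. Inserting a color $j\notin\{i,k\}$ colors $\omega'$, and (8) shows that the two channels are equivalent. Since $\mathcal P$ is valid, Step 2 now yields $K_\xi^{12}\approx K_\eta^{12}$.

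*Step 4: the outcome bridge.* The conditional law of $V_\alpha^{12}$ given $(Z,A)$ is $K_\alpha^{12}(\cdot\mid Z_1,Z_2)$. Hence there are bounded functions $h_1,h_2,h$ with
$$\mathbb E[Y\mid Z,A]=\mathbb E[h_1(V_\xi^{12},A)\mid Z,A]=\mathbb E[h_2(V_\eta^{12},A)\mid Z,A]=\mathbb E[h(W,A)\mid Z,A].$$
The function $h_1$ comes from the first bridge in (6). We obtain $h_2(\cdot,a)$ by integrating $h_1(\cdot,a)$ against the signed kernel witnessing $K_\xi^{12}\preceq K_\eta^{12}$. We obtain $h(\cdot,a)$ by integrating $h_2(\cdot,a)$ against the second bridge in (6). This proves (1).

**Part 2.** Let $H$ be a finite monoid refuting $\mathcal P$, and identify letters with their interpretations. Let $\rho$ be the left regular representation on $\mathbb R^H$, given by $\rho(\alpha)\delta_\beta=\delta_{\alpha\beta}$. The matrices $\rho(\xi)$ and $\rho(\eta)$ are linearly independent, since they send $\delta_e$ to distinct basis vectors.

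Let each $Z_i$ be uniform on $|H|+1$ points. An orthonormal basis of the mean-zero functions gives an $\mathbb R^H$-valued function $\phi$ with $\mathbb E\phi(Z_i)=0$ and $\mathbb E[\phi(Z_i)\phi(Z_i)^\top]=I$. Put
$$k_\alpha(x,y)=\phi(x)^\top\rho(\alpha)\phi(y).$$
Let $V_\alpha^{ij}\in\{\pm1\}$ have conditional mean $\varepsilon' k_\alpha(Z_i,Z_j)$, with $\varepsilon'>0$ small enough for positivity.

For a relation $\alpha\beta=\gamma$ and distinct $i,j,l$, the variables $V_\alpha^{ij}$ and $V_\beta^{jl}$ have mean zero given $(Z_i,Z_l)$, while
$$\mathbb E[V_\alpha^{ij}V_\beta^{jl}\mid Z_i,Z_l]=\varepsilon'^2\phi(Z_i)^\top\rho(\alpha)\rho(\beta)\phi(Z_l)=\varepsilon'^2k_\gamma(Z_i,Z_l).$$
So the conditional probabilities of this pair span exactly $\operatorname{span}\{1,k_\gamma\}$, as do those of $V_\gamma^{il}$. This proves (5).

In (3), take
$$\kappa_1=k_\xi(Z_1,Z_2),\qquad\kappa_2=k_\eta(Z_1,Z_2),\qquad\kappa_3=k_e(Z_3,Z_4).$$
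All three have mean zero. The first two are linearly independent because $\mathbb E[\phi(Z_1)k_\alpha(Z_1,Z_2)\phi(Z_2)^\top]=\rho(\alpha)$. The third is nonzero and orthogonal to both. Lemma 3.2 now gives the completeness condition, and (4) gives both bridges in (6).

The same construction works with each $Z_i$ uniform on $[0,1]$, taking $\phi$ to be a step function.

**Part 3.** Let the $Z_i$ be uniform signs. Let $V_\alpha^{ij}$ be a sign with conditional mean $Z_iZ_j/2$, and let $\mathbb E[U\mid Z]=Z_1Z_2/2$. Then (5) holds as in Part 2, with the trivial monoid. For each action, the conditional law of $U$ given $(Z,A)$ is a nonconstant function of the sign $Z_1Z_2$. Since $U$ is binary and $\mathbb E[W\mid U]=U/2$, this gives the completeness condition and both bridges in (6). ∎

## Appendix B. Proofs for Completeness Conditions

### B.1 Proof of Lemma 3.4

The column of the joint matrix indexed by $(c,v)$ is the function $s\mapsto p(s)p(v)p(c\mid s,v)$. Fix a value $c_0$. Since $p(c_0\mid s,v)=1-\sum_{c\ne c_0}p(c\mid s,v)$, every column lies in the span of $p(s)$ and the functions $p(s)p(c\mid s,v)$ with $c\ne c_0$. The rank is thus at most $(|C|-1)|V|+1$.

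Conversely, suppose the inequality holds. Fix $s_0$, and assign distinct pairs $(c_s,v_s)$ with $c_s\ne c_0$ to the values $s\ne s_0$. Let $S$ and $V$ be uniform. Set $C=c_s$ when $S=s\ne s_0$ and $V=v_s$, and set $C=c_0$ otherwise. Column $(c_s,v_s)$ is a nonzero multiple of the indicator of $s$, and the sum of all columns is a nonzero constant. Hence the rank is $|S|$. ∎

### B.2 Proof of Theorem 3.5

*Step 1: three components.* The *registers* are $A,R_1,\dots,R_k$ and any number of new root variables. The value of a register is its alphabet size, so $A$ supplies the constant $2$. We use the following components.

- **Equality.** Given distinct variables $S,S'$, add a common child $E$ and the conditions $\mathsf C(S\mid E)$, $\mathsf C(E\mid S)$, $\mathsf C(S'\mid E)$ and $\mathsf C(E\mid S')$. These force $|S|=|E|=|S'|$.
- **Product.** Add new roots $S,S'$, a common child $C$, and the conditions $\mathsf C(S,S'\mid C)$ and $\mathsf C(C\mid S,S')$. These force $|C|=|S||S'|$.
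- **Collider.** Add new roots $S,V$, a common child $C$, and the condition $\mathsf C(S\mid C,V)$. By Lemma 3.4, this forces $|S|\le(|C|-1)|V|+1$.

Tie the variables of each product or collider component to registers by equality components. In this way we can force any finite system of relations
$$x=y,\qquad z=xy,\qquad z\le(x-1)y+1\tag{9}$$
among registers. The resulting extension has the form stated in part 1 of the theorem.

*Step 2: there are no other constraints.* Fix a categorical model of $\mathcal G_0$ and a solution of the system in integers at least $2$ that agrees with its alphabet sizes. Give the new variables the corresponding alphabets. Their tables range over a product $\Theta$ of closed simplices.

For a condition $\mathsf C(S\mid D)$, the sum of the squared $|S|\times|S|$ minors of the joint matrix is a polynomial on $\Theta$. Each such polynomial is nonzero somewhere on $\Theta$. To see this, take all tables uniform except that of the child in the relevant component. For an equality condition, let $E$ copy the relevant parent. For a product condition, let $C$ encode $(S,S')$ bijectively. For a collider, use Lemma 3.4.

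The product of these finitely many polynomials is therefore a nonzero polynomial on the affine hull of $\Theta$. It is nonzero at some relative interior point of $\Theta$. At that point all tables are positive and all conditions hold simultaneously.

*Step 3: arithmetic.* For integers $x,y\ge2$,
$$y=x+1\iff y\le(2-1)x+1\ \text{ and }\ 2x\le(y-1)\cdot2+1.$$
So the successor relation is expressible by (9), with an auxiliary register for $2x$. Addition follows from the identity of Robinson (1949): for $z\ne0$,
$$x+y=z\iff(xz+1)(yz+1)=z^2(xy+1)+1.$$
Indeed, the two sides of the last equation differ by $z(x+y-z)$. Every constant at least $2$ is obtained from $|A|$ by successors.

Now apply Fact 1.2 to $\mathcal E$. Shift the unknowns so that they range over integers at least $2$, move negative terms to the other side, and add $2$ to both sides. Each side becomes a constant at least $2$ plus a sum of nonconstant monic monomials, with repetitions allowed. It can be evaluated by additions and multiplications whose intermediate values are all at least $2$. Introduce a register for each unknown and each intermediate value. The resulting system (9) is solvable exactly when $(|R_1|,\dots,|R_k|)\in\mathcal E$. Steps 1 and 2 complete the proof. ∎

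## Appendix C. Proofs of the Results in §5

### C.1 Proof of Theorem 5.1

The specification $\mathcal S(\mathcal P)$ is computable from $\mathcal P$ and has the stated form.

Suppose $\mathcal P$ is valid. By Lemma 3.3, equation (1) has a bounded solution in every model. That equation involves only the observed law, so two models with the same observed law share a solution $h$. By Lemma 3.1, both have $g^*(a)=\mathbb E[h(W,a)]$.

Suppose $\mathcal P$ is refutable. Extend $M_{1/2}$ and $M_{-1/2}$ as in Lemma 3.3. They have the same law of $(Z,A,W,Y)$, and the remaining observed variables are generated from $Z$ by the same tables. Their effects are $1/4$ and $-1/4$, so $\mathcal S(\mathcal P)$ is ambiguous.

A decidable set separating the two cases would contradict Fact 1.1. ∎

### C.2 Proof of Theorem 5.2

**Upper bound.** Fix the alphabets of two categorical models. The statement that there are positive tables satisfying the specification, with equal observed source laws and different $g^*$, is a first-order sentence over $\mathbb R$. Enumerating the alphabets and applying Fact 1.3 shows that non-transportability is r.e.

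For the lower bounds, let $\mathsf T$ be a Turing machine.

**Proxies.** Take the proximal diagram with a single variable $Z$. Assume $\mathsf C(U,A\mid Z,A)$ and $\mathsf C(W,A\mid Z,A)$. Apply Theorem 3.5 to $(R_1,R_2)=(Z,W)$ and the r.e. set
$$\mathcal E=\{(4,4)\}\cup\{(4,2):\mathsf T\text{ halts}\},$$
marking all new variables as observed. A categorical model exists: take $Z,U,W$ four-valued with positive invertible tables $p(u\mid z)$ and $p(w\mid u)$, let $A$ be a fair coin, and extend.

If $\mathsf T$ does not halt, then $|Z|=|W|=4$ in every model. For each $a$, the square matrix $p(w\mid z,a)$ is invertible by completeness. So (1) is solvable, and Lemma 3.1 identifies $g^*$.

If $\mathsf T$ halts, take $Z$ uniform on four points and let $\kappa_1,\kappa_2,\kappa_3$ be a basis of the mean-zero functions. The models $M_{\pm1/2}$ satisfy both initial assumptions and have the same law of $(Z,A,W,Y)$. Extending them by the same new tables shows that the specification is ambiguous.

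It remains to check the claim about open sets. For each $a$, the $4\times4$ matrix $p(w\mid u)p(y\mid u,a)$ of $M_{-1/2}$, with rows $u$ and columns $(w,y)$, is a Kronecker product of two invertible $2\times2$ matrices. With these tables fixed, the map from the law of $(Z,A,U)$ to the law of $(Z,A,W,Y)$ is the restriction of a mass-preserving linear bijection. Hence every model close enough to the extension of $M_{1/2}$ has a partner close to the extension of $M_{-1/2}$, with the same new tables and the same observed law. Positivity, the completeness conditions and the sign of $\tau$ all persist under small perturbations.

**Instruments.** Take a hidden binary root $U$, an observed root $Z$, a binary observed variable $W$, and the edges
$$Z\to A,\quad Z\to W,\quad U\to A,\quad U\to W,\quad U\to Y,\quad A\to Y,\quad W\to Y.$$
Use the stated discrepancy sets, assume an additive reward in every domain, and assume $\mathsf C(Z\mid A,W)$ in source 1. Apply Theorem 3.5 in source 1 to $R_1=Z$ and $\mathcal E=\{4\}\cup\{2:\mathsf T\text{ halts}\}$. The new variables are observed, and their tables are shared by all domains. A categorical model exists: let $Z$ consist of two bits, of which $A$ and $W$ are noisy copies, and extend.

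Suppose $\mathsf T$ does not halt. Then $|Z|=4$, so the joint matrix of $Z$ and $(A,W)$ in source 1 is square and invertible. Write the reward mean shared by the target and source 1 as $f(A,W)+\psi(U)$, and put $h=f+\mathbb E\psi(U)$. Since $U$ and $Z$ are independent,
$$\mathbb E^{(1)}[Y-h(A,W)\mid Z]=0,$$
and this equation determines $h$. The variable $W$ is not a descendant of $A$, and has the same law in source 2 and the target. Therefore $g^*(a)=\mathbb E^{(2)}[h(a,W)]$.

Suppose $\mathsf T$ halts. Make all domains equal, let $Z$ and $U$ be uniform signs, and set
$$\mathbb E[W\mid Z,U]=Z/2,\qquad\mathbb E[A\mid Z,U]=tU,\qquad p(Y=1\mid A,W,U)=\tfrac12+\tfrac t4A-\tfrac14U.$$
The reward is additive and $\mathsf C(Z\mid A,W)$ holds. The law of $(Z,W,A,Y)$ is $P_0$ for every $t$, while $\tau=t/2$. Extending the models with $t=\pm1/2$ by the same tables shows that the specification is ambiguous. ∎

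### C.3 Proof of Corollary 5.3

A sound and complete system would make the $\Pi^0_1$-complete set of Theorem 5.2 r.e., which is impossible. For the second claim, apply the reduction to a machine that searches for a contradiction in ZFC. The argument of §C.2 can be carried out in ZFC, so a ZFC proof of transportability would prove the consistency of ZFC. Gödel's second incompleteness theorem excludes this. ∎

### C.4 Proof of Theorem 5.4

In both constructions, $Z_0$ and $W$ have the single parent $U$ and no children, and $Y$ has parents $U$ and $A$. We first make three observations.

(a) Suppose a model has observed law $P_0$, and (2) holds for some $h$. Then $\mathbb E[Y-h(W,A)\mid Z_0,A]=0$. Under $P_0$ this reads $\mathbb E[h(W,a)\mid Z_0]=1/2$, which forces $h\equiv1/2$. Averaging (2) gives $\tau=0$.

(b) Let $U$ be a uniform sign, let $Z_0$ and $W$ have conditional mean $U/2$, and let $A$ and $Y$ be fair coins. The observed law is then $P_0$.

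(c) Let $(B,B',A)\sim q_t$, generate $W$ and $Y$ as in (3), and let $\mathbb E[Z_0\mid U]=B'/2$. Then $(A,Y)$ is uniform and independent of $(Z_0,W)$. The observed law is $P_0$, and $\tau=t/2$.

**Part 1.** Modify $\mathcal S(\mathcal P)$ by hiding all $Z_1,\dots,Z_4$ and $V_\alpha^{ij}$, declaring $W$ binary, and adding $Z_0$. If $\mathcal P$ is valid, Lemmas 3.3 and 3.1 give (2) in every model, since their proofs do not depend on which variables are observed. By (a), the only possible effect is $0$. It is attained, by (b) and part 3 of Lemma 3.3. If $\mathcal P$ is refutable, part 2 of Lemma 3.3 and (c) give every $\tau\in(-1/2,1/2)$. Now apply Fact 1.1.

**Part 2.** Take a root $U$ with children $Z_0,W,A,Y$, and the edge $A\to Y$. Apply Theorem 3.5 to $R_1=U$ and $\mathcal E=\{2\}\cup\{4:\mathsf T\text{ halts}\}$, marking all new variables as hidden. Call the result $\mathcal S_{\mathsf T}$.

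If $\mathsf T$ does not halt, then $U$ is binary. Under $P_0$ the variables $W$ and $Z_0$ are dependent, so the $2\times2$ table $p(w\mid u)$ is invertible and (2) has a solution. By (a) and (b), the identified set is $\{0\}$. If $\mathsf T$ halts, every model in (c) extends, and the identified set contains $(-1/2,1/2)$. ∎

### C.5 Proof of Corollary 5.5

Let $\mathcal K$ be the set of machines $\mathsf T$ for which, at some sample size, the interval for $\mathcal S_{\mathsf T}$ has length at least $1/2$ with $P_0$-probability less than $0.8$. At each sample size this probability is a computable rational number, so $\mathcal K$ is r.e.

If $\mathsf T$ halts, both $1/4$ and $-1/4$ belong to the identified set. The interval then contains both with probability at least $0.8$, so $\mathsf T\notin\mathcal K$. Thus $\mathcal K$ consists of non-halting machines. The set of all non-halting machines is not r.e., so some non-halting $\mathsf T$ lies outside $\mathcal K$. Its specification $\mathcal S_{\mathsf T}$ has the required properties. ∎

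### C.6 Proof of Theorem 5.6

Let $P^\circ$ be the vector of observed source laws of $M$. Say that a candidate *covers* $P^\circ$ if its set contains a point with first component $P^\circ$.

We first show that some admissible candidate covers $P^\circ$. Let $\mathbf n$ list the hidden alphabet sizes of $M$. By Fact 1.3, $\Gamma_{\mathbf n}$ contains the graph of a definable map $G$ that is $C^1$ on a definable embedded submanifold $\mathcal V$ containing $P^\circ$. Near $P^\circ$, the set $\mathcal V$ is closed and $G$ extends to a $C^1$ map on an open subset of $\mathbb R^d$. So for a sufficiently small closed rational box $Q$ containing $P^\circ$, the set $\mathcal V\cap Q$ is compact and $G$ is Lipschitz on it. The graph of this restriction gives the required candidate.

Let $j$ be the index of the first admissible candidate that covers $P^\circ$, and let $L$ be its constant. By the identification hypothesis, its set contains $(P^\circ,g^*)$. The finitely many earlier admissible candidates have compact projections that miss $P^\circ$. These projections are therefore at distance at least some $\delta>0$ from $P^\circ$. Choose $N_0\ge\max(j,2)$ so that $2r_N<\delta$ for all $N\ge N_0$.

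By Hoeffding's inequality and a union bound over the $d$ coordinates, $\|\widehat P-P^\circ\|_\infty\le r_N$ with probability at least $1-2d/N^2$. On this event, and for $N\ge N_0$, Algorithm 1 rejects every earlier candidate and selects candidate $j$. Its chosen point $(P,\widehat g)$ satisfies $\|P-P^\circ\|_\infty\le2r_N$. By (7),
$$\|\widehat g-g^*\|_\infty\le2Lr_N\le4L\sqrt{\log N/N}.$$
The greedy action loses at most $2\|\widehat g-g^*\|_\infty$ in each context. The theorem follows with $C=8L$. ∎

## Appendix D. Proof of Fact 1.1

Consider deterministic Turing machines started on a blank tape, with an accepting and a rejecting halting state. By the usual diagonal argument, no decidable set contains all accepting machines and no rejecting machine.

Write the configurations of such a machine in the standard way, as words with two end markers and one state letter. Its moves are given by finitely many rules $\ell\to r$ that never shorten a word. A rule applied to a configuration yields its unique successor, and a rule applied backwards yields a predecessor. Add two letters $c$ and $0$, and impose
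$$\ell=cr\ \text{ for each rule},\qquad c\alpha=\alpha c,\quad0\alpha=\alpha0=0\ \text{ for each letter }\alpha,\qquad q_{\mathrm{accept}}=0.$$
Let $\omega$ be the initial configuration. If the machine accepts, these relations imply $\omega=0$.

Suppose instead that it rejects after $n$ steps, in configuration $\omega'$. Let $\mathcal F$ consist of the words that contain $k\le n$ copies of $c$ and, once these are deleted, become a configuration that reaches $\omega'$ in exactly $n-k$ steps. The set $\mathcal F$ is finite, since these configurations are no longer than $\omega'$. It contains $\omega$, and none of its words contains $0$ or $q_{\mathrm{accept}}$. By determinism, it is closed under applying the relations in either direction. The syntactic monoid of $\mathcal F$ is therefore finite, satisfies the relations, and separates $\omega$ from $0$.

Finally, we put the relations in the required form. Add an identity letter $e$. Introduce a letter for every prefix of length at least two of $\omega$ or of a side of a relation, defined by a relation $\alpha\beta=\gamma$. Each original relation becomes an equality $\alpha=\beta$ of letters, which we write as $\alpha e=\beta$. Let $\xi$ be the letter for $\omega$, and let $\eta=0$. Accepting machines give valid presentations, and rejecting machines give refutable ones. ∎
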